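# How much attention pooling improves concentration for long queries in the AttEST model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dippel et al. observed that attention weights trained for link prediction resemble those of the best linear unbiased estimator (BLUE). We determine what a contrastive loss selects in their AttEST model with an infinite vocabulary. We use the population InfoNCE loss with a squared-distance score. The query length tends to infinity first, and the latent dimension $d$ second.

With $o(d)$ heads, no attention pooling layer beats the BLUE, whatever its embedding table and width. If every position is noisy, the linear part of every asymptotically optimal such layer is the BLUE up to an isometry. For any $c>0$, $cd$ heads do strictly better. More generally, with at least $\binom{d+L-1}{L-1}$ and at most $o(d^L)$ heads, the optimal efficiency is given by the best polynomial approximation of degree $L-1$ to the posterior relevance of a token. Hence polynomially many heads in one layer never reach the Fisher information, although two heads in sequence do. The BLUE results and this depth separation also hold for cosine similarity.

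## 1 Introduction

A common way to embed a text is to take a weighted average of token vectors and train it so that related texts land close together. Dippel et al. [1] did this to predict links between search queries that lead to the same product. They found that the learned attention weights track inverse variances. To explain this they introduced a generative model, AttEST, and hypothesized that attention computes the BLUE of a latent product vector.

Their analysis shows that inverse-variance weights beat uniform weights. It does not show that a training loss selects them. The network never sees a product vector, and it is not restricted to linear estimators. Its embedding table can be any function of the token, in any dimension. Its weights can depend on content, and it can have many heads. Does the loss still lead to the BLUE, and what does it take to do better?

**Our results.** We answer both questions for long queries and an infinite vocabulary. We use InfoNCE [2], the standard variational form of the mutual information objective that motivates the loss in [1]. Its constant-order term defines an *efficiency* of the encoder, which we optimize as $d\to\infty$.

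- The optimal efficiency of one pooling layer is an explicit staircase in the number of heads, with steps at the powers of $d$ (Theorem 1). The width is unrestricted. The theorem also allows a feedforward block after pooling, which needs $d$ times as many inputs to climb the same step.
- The first level of the staircase is the BLUE, and every asymptotically optimal network on that level has the BLUE as its linear part (Theorem 2). In particular, positional attention weights converge to the BLUE weights when the embedding table is optimized along with them (Corollary 1).
- Two heads in sequence attain the Fisher information. No polynomial number of parallel heads does (Theorem 3).

**Related work.** AttEST builds on the RAND-WALK model [3], which was also used to derive weighted sentence embeddings [4]. The closest work on optimal pooling is that of Seddik [5], who finds the best sequence-independent weights for spectral recovery from a fixed embedding table. Here the table and content-dependent weights are optimized together, under a contrastive loss.

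Zimmermann et al. [6], using the infinite-negative limit of Wang and Isola [7], show that contrastive learning inverts an injective generative map when the encoder is unrestricted. Tosh et al. [8] and Lin and Mei [9] show that a small excess contrastive loss yields informative or nearly sufficient representations. We compute how small the excess loss can be for a given architecture.

The role of the number of heads has been studied for function approximation [10, 11]. Rajaraman, Sundaram and Tesfaye [12] prove a head hierarchy for Boolean functions that holds at any width. Those results concern prescribed target functions. Here the network may choose any embedding, and we obtain the limiting optimal value.

Several ideas come from elsewhere. Our staircase parallels that of Ghorbani et al. [13] for random feature and neural tangent regression, although here every feature is optimized. Projecting the score onto the available moments is the principle of optimal estimating equations [14, 15]. Our constructions are one-step estimators [16], with a correction modelled on the Onsager term of message passing [17].

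## 2 Main results

Let $k=d-1$. A product $p$ is drawn from the uniform law $\sigma$ on the unit sphere $\mathbb S\subset\mathbb R^d$. A query $q$ has $n$ positions, divided into $b$ classes in fixed rational proportions $\pi_j>0$. Given $p$, the tokens $t=(j,x)$ are independent, and in class $j$
$$x=zp+N(0,\mathrm{Id}),\qquad z=\begin{cases}\beta_j&\text{with probability }\alpha_j,\\ 0&\text{otherwise.}\end{cases}$$
This is the AttEST mixture in the limit of an infinite Gaussian vocabulary, where a trigram is identified with its latent vector $x$. Two queries are *linked* if they are generated independently from the same product.

The parameters $\pi_j$, $\alpha_j\in(0,1]$ and $\beta_j>0$ do not depend on $d$. Class $j$ is *noisy* if $\alpha_j<1$, and we assume that some class is noisy. We write $P_p$ for the law of a token at a uniformly random position, and put
$$\mu_j=\alpha_j\beta_j,\qquad \tau_j=\alpha_j(1-\alpha_j)\beta_j^2 .$$

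The vector $x/\mu_j$ is unbiased for $p$ and has variance $\mu_j^{-2}$ in every direction orthogonal to $p$. Inverse-variance weighting therefore gives $x$ a coefficient proportional to $\mu_j$. These are the BLUE weights.

### 2.1 A metric for query embeddings

Let $f$ map queries to $\mathbb R^D$. Let $q,q'$ be linked, and let $\tilde q$ be an independent query. The InfoNCE loss with infinitely many negatives is
$$\mathcal L_n(f)=\frac n4\,\mathbb E\|f(q)-f(q')\|^2+\mathbb E_q\log\mathbb E_{\tilde q}\,e^{-\frac n4\|f(q)-f(\tilde q)\|^2}.$$
The scale of $f$ acts as a learned temperature. If $\|f\|$ is constant, the score is equivalent to cosine similarity. We define the **efficiency** of $f$ by
$$k\log\mathcal E(f)=\limsup_{n\to\infty}\Big[-2\mathcal L_n(f)-2\log|\mathbb S|-k\log\frac{n}{4\pi e}\Big],$$
where $|\mathbb S|$ is the surface area. Minimizing the long-query loss means maximizing $\mathcal E$. Doubling $\mathcal E$ lowers the loss as much as doubling the query length.

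### 2.2 Models

A *head* computes
$$\mathrm{Att}(q)=\frac{\sum_i w(t_i)v(t_i)}{\sum_i w(t_i)} .$$
The weight $w>0$ and the vector-valued embedding $v$ are arbitrary measurable functions of $(j,x)$ with at most exponential growth in $\|x\|$. An **$(H,N)$-network** is
$$f(q)=\sum_{h=1}^H\mathrm{Att}_h(q)+g\big(\mathrm{Att}'(q)\big)\in\mathbb R^D .$$
Here $\mathrm{Att}'$ concatenates further heads of total dimension at most $N$, and the feedforward block $g$ is any $C^1$ Lipschitz map. The *width* $D$ is arbitrary. Concatenated heads followed by a linear output map are covered by $N=0$. The pooling in [1] has one head and no feedforward block.

A **normalized network** is $c f/\|f\|$, where $c>0$ and the long-query limit of $f$ is nonzero at every product. Networks may depend arbitrarily on $d$, but they are held fixed as $n\to\infty$.

### 2.3 Results

Put $y=\langle x,p\rangle$. The density of $x$ in class $j$ relative to $N(0,\mathrm{Id})$, and the posterior relevance of the token, are
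$$\ell_j(y)=1-\alpha_j+\alpha_je^{\beta_jy-\beta_j^2/2},\qquad \eta_j(y)=\frac{\ell_j'(y)}{\ell_j(y)}=\mathbb E[z\mid y].$$
Let $\eta_{j,L}$ be the best approximation to $\eta_j$ by a polynomial of degree less than $L$, in mean square under the law of $y$ in class $j$. Define
$$I_L=\sum_j\pi_j\,\mathbb E\,\eta_{j,L}(y)^2,\qquad I_\infty=\sum_j\pi_j\,\mathbb E\,\eta_j(y)^2 .$$
Then $I_\infty$ is the Fisher information per token and tangent direction, and
$$I_1=\sum_j\pi_j\mu_j^2,\qquad I_2=I_1+\sum_j\pi_j\frac{\tau_j^2}{1+\tau_j}.$$
Polynomials are dense, so $I_L\uparrow I_\infty$. In a noisy class $\eta_j$ is bounded and nonconstant, so $I_L<I_\infty$ for every $L$.

**Theorem 1 (Staircase).** *Fix $L\ge1$ and let $d\to\infty$.*

*(a) If $f_d$ are $(H,N)$-networks of any width with $H=o(d^L)$ and $N=o(d^{L+1})$, then $\limsup\mathcal E(f_d)\le I_L$. The same holds for normalized networks with $H=o(d^{(L+1)/2})$ and $N=o(d^{L+1})$.*

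*(b) Efficiency at least $I_L-o(1)$ is attained at width $d$ with $(H,N)=\big(\binom{d+L-1}{L-1},0\big)$, and also with $(H,N)=\big(0,b\binom{d+L}{L}\big)$. This holds with or without normalization. For $L=1$, one head with the BLUE weights suffices.*

To describe optimal networks, let $\psi_p(j,x)\in\mathbb R^D$ be the influence function of the network at $p$. This is the first-order contribution of a token to the embedding (Section 3.1). Its linear part in class $j$ is
$$M_{j,p}\,u=\mathbb E_{x\sim N(0,\mathrm{Id})}\big[\psi_p(j,x)\langle x,u\rangle\big],\qquad u\in p^\perp .$$
The symbols $o_P$ and $O_P$ refer to $p\sim\sigma$ as $d\to\infty$.

**Theorem 2 (The loss selects the BLUE).**

*(a) Suppose every class is noisy. Let $f_d$ be networks, normalized or not, with $H=o(d)$, $N=o(d^2)$ and asymptotically optimal efficiency $\mathcal E(f_d)\to I_1$. Then there are linear isometries $O_p:p^\perp\to\mathbb R^D$ such that*
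$$\max_j\Big\|M_{j,p}-\frac{\mu_j}{\sqrt{I_1}}\,O_p\Big\|_F=o_P(\sqrt d).$$

*(b) For every fixed $c\in(0,1]$ there are networks with $\lfloor cd\rfloor+1$ heads and $N=0$, normalized or not, whose efficiency is at least*
$$I_1+\sum_j\pi_j\frac{c\,\tau_j^2}{1+c\,\tau_j}-o(1).$$

Since $\|O_p\|_F=\sqrt{d-1}$, the relative error in (a) tends to zero.

**Corollary 1.** *In Theorem 2(a), suppose $N=0$ and there is one head, with positional weights $w(j,x)=w_j$ and an arbitrary shared table $v(j,x)=v(x)$. Then $w_j/w_{j'}\to\mu_j/\mu_{j'}$ for all $j,j'$.*

**Theorem 3 (Depth).** *Every regular encoder (Section 3.1) has efficiency at most $I_\infty$. For every $d$, equality holds for a normalized encoder of width $d$ with two heads and a skip connection, in which the output of the first head is the query of the second. In contrast, if $H$ and $N$ are bounded by a fixed polynomial in $d$, then $(H,N)$-networks, normalized or not, satisfy $\limsup\mathcal E(f_d)<I_\infty$.*

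| Encoder | Limiting efficiency |
|---|---|
| One head with BLUE weights | $I_1$ |
| Best network with $1\le H=o(d)$, $N=o(d^2)$, normalized or not | $I_1$ |
| Best unnormalized network with $\binom{d+L-1}{L-1}\le H=o(d^L)$, $N=o(d^{L+1})$ | $I_L$ |
| Two heads in sequence | $I_\infty$ |

The corresponding gap in the loss is $(\frac12+o(1))\,d\log(I_\infty/I_L)$ nats.

## 3 AttEST: analysis of the loss

We first reduce the loss to a Gaussian problem at each product. We then show that a layer with few heads cannot follow the high-degree part of the score as the product varies. The lemmas and constructions are proved in the appendix. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

### 3.1 Attention

Let $\mathcal H_p$ be the space of functions in $L^2(P_p)$ with mean zero in each class. Define $S_p^L,S_p^\infty:p^\perp\to\mathcal H_p$ by
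$$S_p^Lu=\langle x,u\rangle\,\eta_{j,L}(y),\qquad S_p^\infty u=\langle x,u\rangle\,\eta_j(y).$$
The second map is the score. These maps are $\sqrt{I_L}$ and $\sqrt{I_\infty}$ times isometries.

Given $\psi_p\in L^2(P_p;\mathbb R^D)$, put
$$T_ph=\mathbb E_p[\psi_ph]\quad(h\in\mathcal H_p),\qquad \Sigma_p=T_pT_p^*,\qquad K_p=T_p^*T_p .$$
An encoder $f$ is **regular** if there are a $C^1$ map $F:\mathbb S\to\mathbb R^D$ and influence functions $\psi_p$ with the following properties.

- (R1) Every moment of $\sqrt n\,(f(q)-F(p))$ given $p$ is bounded uniformly in $n$ and $p$.
- (R2) If $q$ is generated from $p_n\to p$, then $\sqrt n\,(f(q)-F(p_n))\Rightarrow N(0,\Sigma_p)$.
- (R3) The differential $J_p=dF_p$ equals $T_pS_p^\infty$.

A network has the form $\Psi(\bar\phi)$, where $\phi$ lists the functions $w$ and $wv$ of all its heads and the bar denotes the average over the query.

**Lemma 1.** *Every network, normalized or not, is regular, with $F(p)=\Psi(\mathbb E_p\phi)$ and $\psi_p=D\Psi(\mathbb E_p\phi)\,\phi$.*

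### 3.2 The loss function for long queries

Let $Z,Z'$ be independent with law $N(0,\Sigma_p)$, and define
$$\zeta_p(a)=\int_{p^\perp}\mathbb E\,e^{-\|a-J_pu-Z'\|^2/4}\,du,\qquad \Lambda_p=k\log(4\pi e)-\operatorname{tr}\Sigma_p-2\,\mathbb E\log\zeta_p(Z).$$
We allow $\zeta_p=\infty$ and $\Lambda_p=-\infty$.

**Lemma 2.** *For a regular encoder, $k\log\mathcal E(f)\le\int\Lambda_p\,d\sigma$. If $F$ is an embedding, then*
$$k\log\mathcal E(f)\ge\int\big(k-\operatorname{tr}\Sigma_p+\log\det J_p^*J_p\big)\,d\sigma .\tag{1}$$

For a symmetric operator $A$ of finite rank with eigenvalues $\lambda_i$, put
$$\operatorname{Hub}(A)=\sum_i\min(\lambda_i^2,|\lambda_i|).$$
The next lemma is a stable Cramér–Rao inequality for the contrastive loss. If the encoder can hardly distinguish the score from a surrogate $S$, then its efficiency is bounded by the information in $S$.

**Lemma 3.** *Let $S:p^\perp\to\mathcal H_p$ satisfy $S^*S\succeq I_1\mathrm{Id}$. Let $\Pi$ be the projection onto its range, and let $\Delta=J_p-T_pS$. Then*
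$$\Lambda_p\le\log\det S^*S-\tfrac1{12}\operatorname{Hub}(K_p-\Pi)+C\big(\|\Delta\|_F^2+\sqrt k\,\|\Delta\|_F\big),$$
*where $C$ depends only on $I_1$. Moreover, every operator $X$ into $\mathcal H_p$ of rank at most $k$ satisfies*
$$\|T_pX\|_F^2\le\|X\|^2\big(2k+\operatorname{Hub}(K_p-\Pi)\big).\tag{2}$$

Take $S=S_p^\infty$, with projection $\Pi_p^\infty$. Then $\Delta=0$ by (R3), so
$$\Lambda_p\le k\log I_\infty-\tfrac1{12}U_p,\qquad U_p:=\operatorname{Hub}(K_p-\Pi_p^\infty).\tag{3}$$
With Lemma 2, this proves the first assertion of Theorem 3.

### 3.3 Low degree of networks with few heads

We compare different products in one Hilbert space. Let $\gamma=\sum_j\pi_j\,\delta_j\otimes N(0,\mathrm{Id})$. Let $\mathcal G\subset L^2(\gamma)$ consist of the functions that are supported on the noisy classes and have mean zero in each class. Define
$$\iota_p:\mathcal G\to\mathcal H_p,\qquad \iota_pr=r/\ell_j(y).$$
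Since $\ell_j\ge1-\alpha_j$, the norm of $\iota_p$ is bounded uniformly in $p$ and $d$. Also
$$T_p\iota_pr=\int\psi_p\,r\,d\gamma .\tag{4}$$

A **residual family of order $L$** is a family $R_p:p^\perp\to\mathcal G$ of the form $R_pu=\langle x,u\rangle\,r_j(y)$. Each $r_j\in L^2(N(0,1))$ must be independent of $d$ and orthogonal to the polynomials of degree less than $L$. For example,
$$S_p^\infty-S_p^L=\iota_pR_p,\qquad r_j=(\eta_j-\eta_{j,L})\,\ell_j .\tag{5}$$
Here $r_j=0$ when $\alpha_j=1$, because $\eta_j$ is then constant.

Call a family $R'_p:p^\perp\to\mathcal G$ **spread** if, for a constant $C$ independent of $d$,
$$\|R_p'\|\le C,\qquad \int\|R_p'^{\,*}r\|^4\,d\sigma(p)\le Cd^{-2L}\|r\|^4\quad\text{for all }r\in\mathcal G .$$

**Lemma 4.** *For every residual family of order $L$ and every $\varepsilon>0$, there is a spread family with $\sup_p\|R_p-R_p'\|\le\varepsilon$ for all large $d$.*

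A small loss does not bound $\operatorname{tr}K_p$, because noise spread thinly over many coordinates is almost free. This is the main difficulty with unbounded width. We use a weaker property. A symmetric operator is **$M$-tame** if it is the sum of one with trace norm at most $Mk$ and one with squared Frobenius norm at most $Mk$.

**Lemma 5.** *Let $A_p=\sum_{h,h'\le H}a_h(p)a_{h'}(p)A_{hh'}$, with bounded scalar functions $a_h$ and fixed finite-rank operators $A_{hh'}$ on $\mathcal G$. Suppose $A_p$ is $M$-tame for $p\in\Omega\subset\mathbb S$. If $R'$ is spread and $H\le d^L$, then*
$$\int_\Omega\operatorname{tr}(R_p'^{\,*}A_pR_p')\,d\sigma\le C_M\,k\sqrt{H/d^L}.$$

Together these lemmas give the following statement about networks.

**Lemma 6.** *Let $f_d$ satisfy the hypotheses of Theorem 1(a), with $\mathcal E(f_d)\ge I_1/2$. There are orthogonal projections $Q$ on $\mathcal G$ that annihilate the classwise linear functions, such that every residual family of order $L$ satisfies*
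$$\|(\mathrm{Id}-Q)R_p\|_F=o_P(\sqrt k),\qquad \|T_p\iota_pQR_p\|_F=o_P(\sqrt k).$$
*For normalized networks, $Q$ is random and independent of $p$, and $o_P$ includes this randomness.*

**Proof of Theorem 1(a).** We may discard those $d$ for which $\mathcal E(f_d)<I_1/2$. With $R_p$ as in (5), choose the surrogate
$$S_p=S_p^\infty-\iota_pQR_p=S_p^L+\iota_p(\mathrm{Id}-Q)R_p .$$

The function $S_p^1u=\mu_j\langle x,u\rangle$ is classwise linear, so it is orthogonal to the range of $\iota_pQ$. Hence
$$\langle S_p^1u,S_pu\rangle=\langle S_p^1u,S_p^\infty u\rangle=I_1\|u\|^2 .$$
By Cauchy–Schwarz, $S_p^*S_p\succeq I_1\mathrm{Id}$.

Lemma 6 gives $\|S_p-S_p^L\|_F=o_P(\sqrt k)$. Therefore
$$\log\det S_p^*S_p\le k\log\big(\|S_p\|_F^2/k\big)=k\log I_L+o_P(k).$$
Lemma 6 also shows that $\Delta=T_p\iota_pQR_p$ has Frobenius norm $o_P(\sqrt k)$. Let $\Pi_p$ be the projection onto the range of $S_p$. Lemma 3 yields
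$$\Lambda_p\le k\log I_L-\tfrac1{12}\operatorname{Hub}(K_p-\Pi_p)+o_P(k).\tag{6}$$
By (3), $\Lambda_p\le k\log I_\infty$ everywhere. So $\int\Lambda_p\,d\sigma\le k\log I_L+o(k)$, and Lemma 2 finishes the proof. ∎

The last assertion of Theorem 3 follows by choosing $L$ large, since $I_L<I_\infty$.

### 3.4 Recovery of the BLUE weights

**Proof of Theorem 2(a).** Apply (6) with $L=1$. We must have
$$\operatorname{Hub}(K_p-\Pi_p)=o_P(k).$$
Otherwise, along a subsequence, $\Lambda_p\le k\log I_1-\varepsilon k$ on a set of measure at least $\varepsilon$. Together with (3), (6) and Lemma 2, this would contradict $\mathcal E(f_d)\to I_1$.

Split $K_p-\Pi_p$ at eigenvalues of modulus one. For any maps $X,X':p^\perp\to\mathcal H_p$ of bounded operator norm, this gives
$$\|X^*(K_p-\Pi_p)X'\|_1=o_P(k).$$
Let $\Pi_p^1$ be the projection onto the range of $S_p^1$. It has the same rank as $\Pi_p$, so
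$$\|\Pi_p-\Pi_p^1\|_F^2=2\|(\mathrm{Id}-\Pi_p)\Pi_p^1\|_F^2\le 2\|S_p-S_p^1\|_F^2/I_1=o_P(k).$$
Consequently
$$\|X^*(K_p-\Pi_p^1)X'\|_1=o_P(k).\tag{7}$$

Let $X_ju=\mathbf 1_j\langle x,u\rangle/\pi_j$, where $\mathbf 1_j$ is the indicator of class $j$, and let $B_j=T_pX_j$. Since $X_j^*\Pi_p^1X_{j'}=(\mu_j\mu_{j'}/I_1)\,\mathrm{Id}$, equation (7) gives
$$\Big\|B_j^*B_{j'}-\frac{\mu_j\mu_{j'}}{I_1}\mathrm{Id}\Big\|_1=o_P(k).\tag{8}$$

We have $D\ge k$, since otherwise $\zeta_p=\infty$ and the efficiency is zero. Let $O_p$ be the isometry in a polar decomposition of $B_1$. Since $(a-a')^2\le|a^2-a'^2|$ for $a,a'\ge0$, equation (8) gives
$$\|B_1-\mu_1O_p/\sqrt{I_1}\|_F^2=o_P(k).$$
Expanding the square and using (8) also gives $\|B_j/\mu_j-B_1/\mu_1\|_F^2=o_P(k)$.

It remains to compare $B_j$ with $M_{j,p}$. By (4),
$$B_j-M_{j,p}=T_p\iota_p\widetilde R_p,\qquad \widetilde R_pu=\mathbf 1_j\langle x,u\rangle(\ell_j(y)-1)/\pi_j ,$$
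and $\widetilde R$ is a residual family of order one. Lemma 6 gives $\|T_p\iota_pQ\widetilde R_p\|_F=o_P(\sqrt k)$. For $X=\iota_p(\mathrm{Id}-Q)\widetilde R_p$, equation (7) and Lemma 6 give
$$\|T_pX\|_F^2\le\|X\|_F^2+o_P(k)=o_P(k).\qquad∎$$

**Proof of Corollary 1.** For this architecture, $M_{j,p}$ is $w_j$ times a matrix that does not depend on $j$. Take Frobenius norms in Theorem 2(a). ∎

## 4 Conclusion

For long queries in the infinite-vocabulary AttEST model, the BLUE hypothesis of [1] is a consequence of minimizing InfoNCE. It survives arbitrary embedding tables, arbitrary width and $o(d)$ heads. Improving on the BLUE requires judging each token against the rest of the query. A second attention layer does this with one head, while a single layer needs superpolynomially many heads to do it fully.

Several questions remain open.

- We do not determine the optimum in the windows $H\asymp d^L$ or $N\asymp d^{L+1}$.
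- For normalized networks, we locate the head threshold sharply only for the first step.
- We study the population optimum. The results do not cover gradient descent or the sigmoid loss used in [1].
- We give no bound on the query length or vocabulary size needed to approach the limit.

## References

1. M. Dippel, A. Kiezun, T. Mehta, R. Sundaram, S. Thirumalai, A. Varma. Attention improves concentration when learning node embeddings. arXiv:2006.06834, 2020.
2. A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
3. S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. A latent variable model approach to PMI-based word embeddings. *TACL*, 2016.
4. S. Arora, Y. Liang, T. Ma. A simple but tough-to-beat baseline for sentence embeddings. *ICLR*, 2017.
5. M. E. A. Seddik. How does attention help? Insights from random matrices on signal recovery from sequence models. arXiv:2605.06826, 2026.
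6. R. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021.
7. T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
8. C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive estimation reveals topic posterior information to linear models. *JMLR*, 2021.
9. L. Lin, S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538, 2025.
10. N. Amsel, G. Yehudai, J. Bruna. Quality over quantity in attention layers: when adding more heads hurts. *ICLR*, 2025.
11. P. Yu, H. Jiang, Z. Bao, R. Yu, Q. Li. The effect of attention head count on transformer approximation. arXiv:2510.06662, 2025.
12. R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
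13. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.
14. V. P. Godambe. An optimum property of regular maximum likelihood estimation. *Annals of Mathematical Statistics*, 1960.
15. L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 1982.
16. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
17. D. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.
18. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

## A Proofs

### A.1 Attention

**Proof of Lemma 1.** All moments of $\phi$ are finite and depend smoothly on $p$. So all moments of $\sqrt n(\bar\phi-\mathbb E_p\phi)$ are uniformly bounded.

Consider one head. The mean $\mathbb E_pw$ is bounded below on $\mathbb S$. On the event $\bar w\ge\mathbb E_pw/2$, the head differs from its limit by at most $C\|\bar\phi-\mathbb E_p\phi\|$. The complement has probability $O(n^{-r})$ for every $r$. On it, the head has norm at most $\sum_i\|v(t_i)\|$, whose $L^r$ norms are $O(n)$. This proves (R1) for a head.

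Sums and Lipschitz maps preserve (R1). So does normalization, because
$$\Big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Big\|\le\frac{2\|a-a'\|}{\|a'\|}.$$
Property (R2) follows from Lyapunov's central limit theorem and the delta method. Property (R3) follows from the chain rule and $\partial_u\mathbb E_p\phi=\mathbb E_p[\phi\,S_p^\infty u]$. ∎

### A.2 The loss function for long queries

**Proof of Lemma 2.** By (R1) and (R2), the first term of $\mathcal L_n$ tends to $\frac12\int\operatorname{tr}\Sigma_p\,d\sigma$. Let $\mathcal Z(q)$ be the inner expectation in the second term, and let $Z_n=\sqrt n(f(q)-F(p))$. Write the product of $\tilde q$ as $\exp_p(u/\sqrt n)$.

Restricting to $\|u\|\le R$ gives $|\mathbb S|\,n^{k/2}\mathcal Z(q)\ge(1-o(1))\,\zeta_{n,p,R}(Z_n)$, where
$$\zeta_{n,p,R}(a)=\int_{\|u\|\le R}\mathbb E\Big[e^{-\|a-\sqrt n(f(\tilde q)-F(p))\|^2/4}\,\Big|\,u\Big]\,du .$$
These functions are uniformly Lipschitz in $a$. By (R2), they converge locally uniformly to $\zeta_{p,R}$, the integral defining $\zeta_p$ restricted to $\|u\|\le R$. Jensen's inequality and (R1) give
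$$|\log\zeta_{n,p,R}(a)|\le C_R(1+\|a\|^2).$$
By uniform integrability, $\mathbb E\log\zeta_{n,p,R}(Z_n)\to\mathbb E\log\zeta_{p,R}(Z)$, boundedly in $p$. Integrate over $p$ and let $R\to\infty$ by monotone convergence. This proves the upper bound.

For the lower bound, Jensen's inequality gives
$$\mathbb E\log\mathcal Z(q)\le\int\log\mathbb E[\mathcal Z(q)\mid p]\,d\sigma .$$
Write $|\mathbb S|\,n^{k/2}\,\mathbb E[\mathcal Z(q)\mid p]$ as an integral over $\|u\|<\pi\sqrt n$. An embedding of $\mathbb S$ is bi-Lipschitz, so (R1) bounds the integrand by $C(1+\|u\|)^{-k-1}$. The integral is therefore uniformly bounded, and it converges to
$$\mathbb E\,\zeta_p(Z)\le(4\pi)^{k/2}\det(J_p^*J_p)^{-1/2}.$$
The reverse Fatou lemma gives (1). ∎

**Proof of Lemma 3.** Drop the subscript $p$, and put $A=K-\Pi$ and $\Pi^\perp=\mathrm{Id}-\Pi$. Restrict to the span of the ranges of $T^*$ and $S$. It has finite dimension $m$.

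The ordered eigenvalues satisfy $\lambda_i(K)\le1+\lambda_i(A)$, and $\lambda\le1+\min(\lambda^2,|\lambda|)$ for all real $\lambda$. So the $k$ largest eigenvalues of $K$ sum to at most $2k+\operatorname{Hub}(A)$. This proves (2).

*Variational bound.* Write $Z=T\xi$ with $\xi$ standard Gaussian. For any conditional law of a pair $(u,\xi')$ given $\xi$, Jensen's inequality gives
$$-\mathbb E\log\zeta(Z)\le\tfrac14\,\mathbb E\|TY-\Delta u\|^2+\mathcal D,\qquad Y=\xi-\xi'-Su .\tag{9}$$
Here $\mathcal D$ is the expected relative entropy of that law with respect to $du\otimes N(0,\mathrm{Id})$.

Let $\Gamma$ be obtained from $A$ by clipping its eigenvalues to $[-1,1]$ and dividing by six, and let $B=\mathrm{Id}-\Gamma$. Take further independent standard Gaussians $\xi'',\xi'''$. With $S^+=(S^*S)^{-1}S^*$, set
$$Y_0=\Pi^\perp(\xi-\xi'')+\sqrt2\,\Pi\xi''',\qquad Y=BY_0,$$
$$\xi'=\Pi\xi''+\Pi^\perp(\xi-Y),\qquad u=S^+(\xi-\xi''-Y).$$
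Then $\xi-\xi'-Su=Y$, as required. The vector $Y_0$ has covariance $2\,\mathrm{Id}$ and is independent of $(\Pi\xi,\Pi\xi'')$.

*The entropy term.* Given $\xi$, the map $(\Pi\xi'',Y)\mapsto(u,\xi')$ is an affine bijection with Jacobian $\det(S^*S)^{-1/2}$. So the conditional entropy of $(u,\xi')$ is
$$\tfrac m2\log(2\pi e)+\tfrac k2\log(4\pi e)+\log\det B-\tfrac12\log\det S^*S .$$
Also $\xi'=\xi''+\Pi^\perp\Gamma Y_0$, so
$$\mathbb E\|\xi'\|^2=m-2\operatorname{tr}(\Pi^\perp\Gamma)+2\|\Pi^\perp\Gamma\|_F^2 .$$
Using $-\log\det B\le\operatorname{tr}\Gamma+\|\Gamma\|_F^2$, we obtain
$$\mathcal D\le\tfrac12\log\det S^*S-\tfrac k2\log(4\pi e)+\operatorname{tr}(\Pi\Gamma)+2\|\Gamma\|_F^2 .$$

*The main term.* We have $\mathbb E\|TY\|^2=2\operatorname{tr}(KB^2)$ and $\operatorname{tr}(K\Gamma^2)\le\operatorname{tr}(A\Gamma^2)+\|\Gamma\|_F^2$. So (9) gives
$$\Lambda\le\log\det S^*S+\operatorname{tr}\big(-2A\Gamma+A\Gamma^2+5\Gamma^2\big)+\tfrac12\mathbb E\|\Delta u\|^2-\mathbb E\langle TY,\Delta u\rangle .$$
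Corresponding eigenvalues $\lambda$ of $A$ and $\lambda'$ of $\Gamma$ have the same sign, and $|\lambda'|=\min(1,|\lambda|)/6$. Thus
$$-2\lambda\lambda'+\lambda\lambda'^2+5\lambda'^2\le-\lambda\lambda' ,$$
and the trace term is at most $-\operatorname{Hub}(A)/6$.

*The error terms.* Since $\|B\|\le7/6$ and $\|S^+\|^2\le1/I_1$, we have $\mathbb E\|\Delta u\|^2\le5\|\Delta\|_F^2/I_1$. By (2),
$$-\mathbb E\langle TY,\Delta u\rangle=2\operatorname{tr}\big(TB^2S^{+*}\Delta^*\big)\le3I_1^{-1/2}\|\Delta\|_F\sqrt{2k+\operatorname{Hub}(A)} .$$
The right side is at most $\operatorname{Hub}(A)/12+C(\|\Delta\|_F^2+\sqrt k\,\|\Delta\|_F)$. ∎

### A.3 Low degree of networks with few heads

**Proof of Lemma 4.** Expand each $r_j$ in Hermite polynomials. Only degrees $\nu\ge L$ occur. Truncating the expansion changes $R_p$ by an arbitrarily small amount in operator norm, uniformly in $p$ and $d$. Finite linear combinations of spread families are spread. So it suffices to treat one class and
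$$R_pu=\langle x,u\rangle\,\mathrm{He}_\nu(y)/\sqrt{\nu!}\,.$$

Identify the Wiener chaos of order $\nu+1$ isometrically with the symmetric tensors of that order. Then $R_pu=\sqrt{\nu+1}\,\mathrm{Sym}(u\otimes p^{\otimes\nu})$. Let $R_p'u$ be its projection onto the traceless tensors.

The contraction of $R_pu$ over two indices has norm at most $C_\nu\|u\|$. The nonzero singular values of the contraction map are at least $c_\nu\sqrt d$. To see this, view tensors as homogeneous polynomials with the Fischer inner product. Up to constants depending on $\nu$, contraction is the Laplacian $\nabla^2$, whose adjoint is multiplication by $\|x\|^2$. On polynomials of degree $s$,
$$\nabla^2\circ\|x\|^2=\|x\|^2\circ\nabla^2+(2d+4s)\,\mathrm{Id}\succeq2d\,\mathrm{Id}.$$
It follows that $\|R_p-R_p'\|\le C_\nu d^{-1/2}$.

Now let $r\in\mathcal G$, and let $r^\circ$ be the traceless part of its component in this chaos. Then
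$$\|R_p'^{\,*}r\|\le\sqrt{\nu+1}\,\big\|r^\circ[p^{\otimes\nu}]\big\|.$$
Let $G$ be a standard Gaussian vector. Tracelessness gives $\mathbb E\|r^\circ[G^{\otimes\nu}]\|^2=\nu!\,\|r^\circ\|^2$. Gaussian hypercontractivity states that $\|P(G)\|_{L^4}\le3^{\nu/2}\|P(G)\|_{L^2}$ for polynomials $P$ of degree at most $\nu$ [18, Chapter 5]. Applying it to each coordinate gives
$$\mathbb E\|r^\circ[G^{\otimes\nu}]\|^4\le9^\nu(\nu!)^2\|r\|^4 .$$
Finally, $G=\|G\|\,p$ with independent factors, and $\mathbb E\|G\|^{4\nu}\ge d^{2\nu}\ge d^{2L}$. So $R'$ is spread. ∎

**Proof of Lemma 5.** Let $\kappa(p,p')$ be the kernel of the orthogonal projection of $L^2(\Omega,\sigma)$ onto the span of the functions $a_ha_{h'}$. Then $\iint\kappa^2\le H^2$. Put
$$\Theta_p=R_p'R_p'^{\,*},\qquad \widetilde\Theta_p=\int_\Omega\kappa(p,p')\,\Theta_{p'}\,d\sigma(p').$$
The projection fixes $p\mapsto A_p$, so
$$\int_\Omega\operatorname{tr}(A_p\Theta_p)\,d\sigma=\int_\Omega\operatorname{tr}(A_p\widetilde\Theta_p)\,d\sigma .$$

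For every unit vector $r$, the function $p'\mapsto\langle r,\Theta_{p'}r\rangle$ has $L^2$ norm at most $Cd^{-L}$. Hence $\|\widetilde\Theta_p\|\le Cd^{-L}\|\kappa(p,\cdot)\|_{L^2}$, and
$$\int_\Omega\|\widetilde\Theta_p\|\,d\sigma\le CH/d^L .$$

For an orthonormal basis $u_1,\dots,u_k$ of $p^\perp$, we have $\operatorname{tr}(\Theta_p\Theta_{p'})=\sum_i\|R_{p'}'^{\,*}R_p'u_i\|^2$. Its $L^2$ norm in $p'$ is at most $Ckd^{-L}$. Hence
$$\int_\Omega\|\widetilde\Theta_p\|_F^2\,d\sigma=\iint\kappa(p,p')\operatorname{tr}(\Theta_p\Theta_{p'})\le CkH/d^L .$$

Tameness gives $\operatorname{tr}(A_p\widetilde\Theta_p)\le Mk\|\widetilde\Theta_p\|+\sqrt{Mk}\,\|\widetilde\Theta_p\|_F$. Integrate this and use the two bounds. ∎

**Proof of Lemma 6.** By (3) and Lemma 2,
$$\int U_p\,d\sigma\le12k\log(2I_\infty/I_1),$$
so $U_p=O_P(k)$. Splitting $K_p-\Pi_p^\infty$ at eigenvalues of modulus one shows that $K_p$ is $O_P(1)$-tame. The same holds for $X^*K_pX$ whenever $\|X\|$ is bounded.

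Let $V_0\subset\mathcal G$ be spanned by the following functions, restricted to the noisy classes and centered in each class:

- the classwise linear functions;
- the weights $w_1,\dots,w_H$;
- the at most $2N$ coordinates of $\phi$ that enter $g$.

Then $\dim V_0\le bd+H+2N=o(d^{L+1})$. Let $Q_0$ be the projection onto $V_0^\perp$.

*Unnormalized networks.* By Lemma 1, $\psi_p$ equals $\sum_hw_hv_h/\mathbb E_pw_h$ plus a combination of the listed functions. So (4) gives
$$T_p\iota_pQ_0=\sum_ha_h(p)\Phi_h,\qquad a_h(p)=\frac1{\mathbb E_pw_h},\qquad \Phi_hr=\int w_hv_h\,Q_0r\,d\gamma .$$
Take $V=V_0$, $Q=Q_0$ and $A_p=Q\iota_p^*K_p\iota_pQ$.

*Normalized networks.* Normalization multiplies the influence function by a scalar depending on $p$ and then removes its component along $F(p)$. Absorb the scalar into the $a_h$. Then
$$A_p^0:=\sum_{h,h'}a_h(p)a_{h'}(p)\,\Phi_h^*\Phi_{h'}=K_p'+\rho_p\rho_p^*,\qquad K_p'=Q_0\iota_p^*K_p\iota_pQ_0 ,$$
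for a vector $\rho_p$ in the span of the ranges of the $\Phi_h^*$.

Let $\omega$ be a standard Gaussian vector in this span. Enlarge $V_0$ to $V$ by adding the $H^2=o(d^{L+1})$ vectors $\Phi_h^*\Phi_{h'}\omega$, and let $Q$ be the projection onto $V^\perp$. Then $QA_p^0\omega=0$, so $\|Q\rho_p\|\,|\langle\rho_p,\omega\rangle|\le\|K_p'\omega\|$. When $\rho_p\ne0$, it follows that
$$\|Q\rho_p\|^2\le\frac{\|K_p'\omega\|}{|\langle\rho_p/\|\rho_p\|,\omega\rangle|}=O_P(k).$$
Here we used that $\|K_p'\|_F=O_P(k)$ and that the denominator is the modulus of a standard Gaussian. Take $A_p=QA_p^0Q$.

*Conclusion in both cases.* We have $\dim V=o(d^{L+1})$. The operator $A_p$ has the form required by Lemma 5, is $O_P(1)$-tame, and dominates $Q\iota_p^*K_p\iota_pQ$.

Fix $\varepsilon>0$ and take $R'$ from Lemma 4. The family $QR'$ is also spread. Conditionally on $Q$, apply Lemma 5 on the set where $A_p$ is $M$-tame. Since $H=o(d^L)$, letting $d\to\infty$ and then $M\to\infty$ gives
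$$\|T_p\iota_pQR_p'\|_F=o_P(\sqrt k).$$
Summing over an orthonormal basis of $V$ gives
$$\int\|(\mathrm{Id}-Q)R_p'\|_F^2\,d\sigma\le Cd^{-L}\dim V=o(k).$$
By (2), replacing $R'$ with $R$ changes the first Frobenius norm by at most $C\varepsilon\sqrt{2k+U_p}$, with $C$ independent of $\varepsilon$. It changes the second by at most $\varepsilon\sqrt k$. Let $\varepsilon\to0$. ∎

### A.4 Networks that attain the bounds

Expectations in this section are under $P_p$, so they include the average over classes. Let $\bar\mu=\sum_j\pi_j\mu_j$, and let $x_\perp$ be the component of $x$ orthogonal to $p$. Define the pilot feature
$$m(t)=\frac{x\,\mathbf 1\{\|x\|\le\varrho\}}{\mathbb E[y\,\mathbf 1\{\|x\|\le\varrho\}]},$$
where $\varrho\le\infty$ is large enough that the denominator is at least $\bar\mu/2$. By symmetry, $\mathbb E_pm=p$. The variance of $m$ in each unit direction is bounded independently of $d$.

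**Proof of Theorem 1(b).** Put $\chi_j=\eta_{j,L}$, and consider first the statistic
$$f^\circ(q)=\frac1n\sum_i\chi_{j_i}(\langle x_i,\bar m\rangle)\,x_i-\mathbb E[\chi'(y)]\,\bar m .\tag{10}$$
It is a polynomial in sample averages, hence regular. Gaussian integration by parts shows that its limit is
$$F(p)=\mathbb E[y\chi(y)-\chi'(y)]\,p=\mathbb E[z\chi(y)]\,p=\mathbb E[\eta\chi]\,p=I_L\,p .$$
Its influence function is
$$\chi(y)\,x+\big(\mathbb E[\chi'(y)xx^\top]-\mathbb E[\chi'(y)]\,\mathrm{Id}\big)\,m(t).$$
The matrix in brackets is a multiple of $pp^\top$. So the tangential influence is $\chi(y)x_\perp$, with covariance $I_L\mathrm{Id}$ on $p^\perp$. The radial variance is $O(1)$. By (1),
$$\mathcal E\big(f^\circ/\sqrt{I_L}\big)\ge I_Le^{-C/k},\qquad \mathcal E\big(\sqrt{I_L}\,f^\circ/\|f^\circ\|\big)\ge I_L .$$
For $L=1$, $f^\circ$ is a multiple of the head with $w=\mu_j$ and $v=x$.

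*Using the feedforward block.* Take $\varrho=\infty$. Then $f^\circ$ is a polynomial in the $b\binom{d+L}{L}$ classwise sample moments of degree at most $L$. One head with constant weights computes these moments. Let $g$ be the polynomial times a smooth cutoff that equals one near their population values. This leaves $F$ and $\psi_p$ unchanged.

*Using heads.* Take $\varrho<\infty$. In multi-index notation,
$$f^\circ=\sum_{|A|<L}\bar m^A\,\bar\phi_A$$
for features $\phi_A$ of polynomial growth. Let $H=\binom{d+L-1}{L-1}$. Choose points $u_1,\dots,u_H\in\mathbb R^d$ that are unisolvent for the polynomials of degree less than $L$. There are then numbers $c_{A,h}$ with
$$\sum_hc_{A,h}\,\frac{|A'|!}{A'!}\,u_h^{A'}=\mathbf 1\{A=A'\}\qquad(|A|,|A'|<L).$$

Set $w_h=1-\varepsilon\langle u_h,m\rangle$, which lies in $[\frac12,\frac32]$ for small $\varepsilon$. The geometric series gives
$$\varepsilon^{-|A|}\sum_h\frac{c_{A,h}}{\bar w_h}=\bar m^A+O(\varepsilon),$$
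in $C^1$ as a function of $\bar m$ on bounded sets. Choose
$$v_h=w_h^{-1}\sum_A\varepsilon^{-|A|}c_{A,h}\,\phi_A .$$
For fixed $d$, as $\varepsilon\to0$, the limit map of $\sum_h\mathrm{Att}_h$ converges in $C^1$ to that of $f^\circ$. Its covariances $\Sigma_p$ converge uniformly as well. The limit map is therefore an embedding for small $\varepsilon$, and the lower bound (1) converges, with or without normalization. ∎

**Proof of Theorem 2(b).** Let $P$ be an orthogonal projection of rank $\lfloor cd\rfloor$. Put
$$\theta_j=\frac{\tau_j}{1+c\tau_j},\qquad I(c)=\sum_j\pi_j(\mu_j^2+c\theta_j\tau_j),$$
so that $I(c)$ is the value claimed. Consider
$$f^\circ(q)=\frac1n\sum_i\Big[\mu_{j_i}+\theta_{j_i}\big(\langle x_i,P\bar m\rangle-c\mu_{j_i}\big)\Big]x_i-\Big(\sum_j\pi_j\theta_j\Big)P\bar m .$$
With $c_p=\|Pp\|^2$, its limit is $F(p)=\varphi(c_p)\,p$, where
$$\varphi(s)=\sum_j\pi_j\big[\mu_j^2(1-c\theta_j)+s\,\theta_j(\tau_j+\mu_j^2)\big].$$
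The function $\varphi$ is positive on $[0,1]$, and $\varphi(c)=I(c)$. So $F$ is an embedding, and $\det J_p^*J_p\ge\varphi(c_p)^{2k}$.

Let $\chi(t)=\mu_j+\theta_j(\langle x,Pp\rangle-c\mu_j)$. As for (10), the tangential influence is $\chi x_\perp$ and the radial variance is $O(1)$. Since $\chi$ depends on $x$ through a single direction,
$$\operatorname{tr}\Sigma_p\le k\,\mathbb E\chi^2+O(1).$$
The quantity $\mathbb E\chi^2$ is a continuous function of $c_p$, and it equals $I(c)$ when $c_p=c$. Also $c_p\to c$ in probability. Hence (1) gives efficiency at least $I(c)-o(1)$ for both $f^\circ/\sqrt{I(c)}$ and $\sqrt{I(c)}\,f^\circ/\|f^\circ\|$.

Finally, $f^\circ$ is affine in the $\lfloor cd\rfloor$ coordinates of $P\bar m$, with sample averages as coefficients. The preceding construction approximates it with $\lfloor cd\rfloor+1$ heads. ∎

**Proof of Theorem 3.** Only the construction remains. Take $\varrho=\infty$, so that the first head computes $\bar m=\bar x/\bar\mu$. The second head uses the positive weights $\eta_j(\langle x,\bar m\rangle)$. With the skip connection, set
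$$\tilde f(q)=\frac{\sum_i\eta_{j_i}(\langle x_i,\bar m\rangle)\,x_i}{\sum_i\eta_{j_i}(\langle x_i,\bar m\rangle)}-\frac{\mathbb E\,\eta'(y)}{\bar\mu}\,\bar m,\qquad f=\sqrt{I_\infty}\,\frac{\tilde f}{\|\tilde f\|}.$$

All derivatives of $\eta_j$ are bounded. Expand the averaged numerator and denominator in $\bar m$ around $p$. Each becomes a sample average plus a remainder that is $O(1/n)$ in every $L^r$, uniformly in $p$. So (R1) and (R2) follow as in Lemma 1.

The averaged denominator tends to $\mathbb E\eta=\bar\mu$, and its fluctuations contribute only in the direction $p$. The calculation for (10) with $\chi=\eta$ then gives
$$F(p)=\sqrt{I_\infty}\,p,\qquad \psi_p=\eta(y)\,x_\perp/\sqrt{I_\infty}.$$
Thus (R3) holds, $\operatorname{tr}\Sigma_p=k$ and $J_p^*J_p=I_\infty\mathrm{Id}$. By (1), $\mathcal E(f)\ge I_\infty$. By (3) and Lemma 2, equality holds. ∎
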